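\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,compress]{cite}
\usepackage[noend]{algpseudocode}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newcommand{\gen}[1]{\langle #1\rangle}

\begin{document}

\title{Irreducible Supervisor Localization of Discrete-Event Systems in Nearly Quadratic and Output-Sensitive Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Wonham showed that a monolithic supervisor with $N$ states, synthesized on a state tree structure over an event set $\Sigma$, can be replaced by control equivalent local controllers, each computed in $O(N^3)$ steps. We strengthen this result. From the transition table of the supervisor we compute a local controller that is control equivalent and irreducible, in the sense that none of its states can be identified. The computation is deterministic and takes time $O(|\Sigma|N^2\alpha(N))$, where $\alpha$ is the inverse Ackermann function. A randomized version is always correct and obeys the same bound. With probability at least $1-1/N$ it takes only $O(|\Sigma|NK\alpha(N)\log N)$ time, where $K$ is the size of the controller returned (not necessarily the minimum size). Small controllers are thus obtained in nearly linear time. We also prove that, under the Strong Exponential Time Hypothesis, the underlying maximal control congruence cannot be computed in time $O(N^{2-\varepsilon})$, even with two events.
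\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Supervisor localization} was introduced by Cai and Wonham \cite{CW10} as a way of obtaining distributed controllers for discrete-event systems in the Ramadge-Wonham framework \cite{RW87}. One first synthesizes the optimal nonblocking supervisor of a plant made up of several agents. One then extracts, for each agent, the part of the supervisor's memory needed to control that agent's events. The extraction uses the control covers and control congruences of supervisor reduction \cite{VW86,SW04}. In \cite{CW13} the method was carried over to State Tree Structures (STS) \cite{MW05}. The main theorem there says that the extracted controllers are control equivalent to the monolithic supervisor, and it is made effective by an algorithm that merges states.

Finding a smallest controller is NP-hard \cite{SW04}, so localization algorithms aim instead to merge states until no further merge is possible. For a supervisor with $N$ states, the algorithm of \cite{CW10} takes $O(N^4)$ steps and that of \cite{CW13} takes $O(N^3)$. To our knowledge the latter is the best published worst-case bound. The extensions to timed systems \cite{ZCGWW13} and to partial observation \cite{ZCW15} adapt the quartic algorithm, while \cite{TCR23} saves work in practice by reusing the solution for an earlier model. The cost matters: the monolithic supervisor in the case study of \cite{CW13} has over three million states, and only its small decentralized counterparts were localized.

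This paper makes three contributions. First, we show that an irreducible, control equivalent local controller can be computed deterministically in time $O(|\Sigma|N^2\alpha(N))$ from the transition table of the supervisor. The main idea is to pay for each failed merge by ruling out a proportional number of other merges. Second, randomization lowers the time, with high probability, to $O(|\Sigma|NK\alpha(N)\log N)$, where $K$ is the size of the controller returned. Localization is useful precisely when $K\ll N$, and for bounded $K$ this is nearly linear in the size of the table. Third, we show that under the Strong Exponential Time Hypothesis (SETH) the worst-case exponent $2$ is optimal for computing a maximal control congruence.

Related merging problems have been studied outside supervisory control. Demel, Demlov\'a and Koubek \cite{DDK85} compute the minimal nontrivial congruences of an automaton with a \emph{total} transition function in time $O(|\Sigma|N^2)$. Supervisors have partial transition functions, however, and repeating such a computation after every merge would again give a cubic bound. The red-blue merging order of grammatical inference \cite{LPP98} would make $O(|\Sigma|K^2)$ attempts on our problem. Each may traverse the whole input, so its bound is of order $NK^2$ for a fixed alphabet.

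Several of our tools are borrowed. A single merge is tested by the closure method of Hopcroft and Karp \cite{HK71}. Our chain of blocks comes from path-based search for strong components \cite{Gab00}. The device of postponing an implication until its premises lie in one component is due to Allamigeon \cite{All14}. His algorithm does not give our bound directly, since the implications among pairs of states form a hypergraph of cubic size. Charging interleaved searches to the one that finishes first goes back to Even and Shiloach \cite{ES81}.

Section~\ref{sec:pre} recalls localization on STS, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:loc} presents the main theorem, and Section~\ref{sec:alg} the algorithm behind it. The lower bound is proved in Section~\ref{sec:lb}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries on Localization}\label{sec:pre}

We need only the following facts from \cite{MW05,CW13}. An STS $\mathbf G$ has a finite set of \emph{basic trees}, which we call states, and an event set $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_u$ of controllable and uncontrollable events. It has an initial state $b_0$, a marker predicate $P_m$, and a deterministic transition function $\Delta$, where $\Delta(b,\sigma)=\emptyset$ means that $\sigma$ cannot occur at $b$. A control problem declares some states illegal.

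Let $B_S\ni b_0$ be the set of states reachable under the optimal nonblocking supervisor, and let $N=|B_S|\ge2$. For $b\in B_S$, the control function $f_\sigma(b)$ is $0$ if $\Delta(b,\sigma)$ is a state outside $B_S$, and is $1$ otherwise. It is always $1$ for $\sigma\in\Sigma_u$. The closed loop has the partial transition function $\xi$, the restriction of $\Delta$ to transitions within $B_S$. Its marker predicate $P_m^f$ implies $P_m$. We write $\xi(b,s)!$ when $\xi(b,s)$ is defined, and put $L=\{s\in\Sigma^*\mid \xi(b_0,s)!\}$.

The plant consists of agents $k\in[1,n]$ with event sets $\Sigma_k$ whose union is $\Sigma$. Fix an agent $k$, let $\Sigma_{c,k}=\Sigma_k\cap\Sigma_c$, and let $\mu$ be a new symbol that stands for marking. Each $b\in B_S$ has two disjoint sets of \emph{labels}:
\begin{align*}
E(b)&=\{\sigma\in\Sigma_{c,k}\mid \xi(b,\sigma)!\}\cup\{\mu\mid b\models P_m^f\},\\
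D(b)&=\{\sigma\in\Sigma_{c,k}\mid f_\sigma(b)=0\}\cup\{\mu\mid b\models P_m\wedge\neg P_m^f\}.
\end{align*}
For $C\subseteq B_S$, let $E(C)$ and $D(C)$ be the unions of these sets over $C$. Call $C$ \emph{consistent} if $E(C)\cap D(C)=\emptyset$. This says exactly that the states of $C$ are pairwise control consistent in the sense of \cite[Definition~1]{CW13}.

\begin{defn}[\cite{CW13}]\label{def:cover}
A \emph{control cover} is a family of nonempty consistent sets, called \emph{cells}, whose union is $B_S$, and such that for each cell $C$ and each $\sigma\in\Sigma$ the set $\{\xi(b,\sigma)\mid b\in C,\ \xi(b,\sigma)!\}$ is contained in some cell. A control cover that is a partition is a \emph{control congruence}.
\end{defn}

We identify partitions with equivalence relations, and write $[b]$ for the cell of $b$. A control congruence $\rho$ induces a \emph{local state tracker} whose states are the cells. The initial cell is $[b_0]$, the event $\sigma$ leads from $[b]$ to $[\xi(b,\sigma)]$ whenever $\xi(b,\sigma)!$, and a cell $C$ is marked iff $\mu\in E(C)$. The \emph{local control functions} are given by $g_\sigma(C)=1$ iff $\sigma\in E(C)$. The \emph{communication set} $\mathrm{com}(\rho)$ consists of the events outside $\Sigma_k$ that lead from some cell to a different cell. The tracker ignores all events outside $\Sigma_k\cup\mathrm{com}(\rho)$. We denote the tracker together with its control functions by $\mathbf{LOC}(\rho)$.

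\begin{thm}[{\cite[Theorems~2 and~4]{CW13}}]\label{thm:old}
Local controllers induced by control covers, one for each agent, are control equivalent to the monolithic supervisor. The localization algorithm of \cite{CW13} returns a control congruence in $O(N^3)$ steps.
\end{thm}

The bound in Theorem~\ref{thm:old} counts calls of a subroutine that manipulates predicates, and it suppresses $|\Sigma|$. Our bounds count elementary operations on a random access machine with words of logarithmic length, on which a uniform random integer in a given range costs one operation. The input is the \emph{table} $(\xi,E,D)$, of size $O(|\Sigma|N)$. It is produced from the STS by one traversal of $B_S$, which evaluates $\Delta$ once for each state and event. The algorithm of \cite{CW13} also enumerates $B_S$.

We use the fact that $q$ union-find operations on at most $2N$ elements, including the operations that create the elements, take time $O(q\,\alpha(N))$ \cite{Tar75}.

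\section{Problem Formulation}\label{sec:prob}

A \emph{local controller} $\mathbf H$ for agent $k$ consists of a deterministic automaton $(Y,\Sigma,\eta,y_0,Y_m)$ that can execute every string of $L$, together with functions $h_\sigma:Y\to\{0,1\}$ for $\sigma\in\Sigma_{c,k}$. Ignored events are regarded as selfloops. We call $\mathbf H$ \emph{control equivalent} if for every $s\in L$, with $b=\xi(b_0,s)$ and $y=\eta(y_0,s)$,
\begin{align}
&(\forall\sigma\in\Sigma_{c,k})\quad \Delta(b,\sigma)\ne\emptyset\ \Rightarrow\ h_\sigma(y)=f_\sigma(b),\label{eq:ctl}\\
&b\models P_m^f\ \iff\ b\models P_m\ \text{and}\ y\in Y_m.\label{eq:mark}
\end{align}
These are the conditions of \cite{CW13}. There they are required of some cell containing $b$, and here of the state that the controller actually occupies. If every agent has such a controller, then induction on the length of $s$ shows that the locally controlled plant generates $L$ and marks the same strings as the monolithic closed loop. It is therefore optimal and nonblocking.

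Control equivalence alone is achieved by giving every agent a copy of the supervisor. A running time is meaningful only together with a guarantee of reduction, and we use the following one.

\begin{defn}\label{def:irr}
A control equivalent controller $\mathbf H$ is \emph{irreducible} if the following holds. Whenever $\mathbf H'$ is a control equivalent controller and $\varphi:Y\to Y'$ satisfies $\eta'(y_0',s)=\varphi(\eta(y_0,s))$ for all $s\in L$, the map $\varphi$ is injective.
\end{defn}

Thus an irreducible controller cannot forget any of the information held in its state, however its transitions and control functions are redesigned. The \emph{Irreducible Localization Problem} is to compute, for each agent, a control congruence $\rho$ such that $\mathbf{LOC}(\rho)$ is control equivalent and irreducible.

\section{Supervisor Localization}\label{sec:loc}

\subsection{Maximal Control Congruences}

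Call an equivalence relation on $B_S$ a \emph{congruence} if it relates $\xi(b,\sigma)$ and $\xi(b',\sigma)$ whenever it relates $b$ and $b'$ and both successors are defined. A control congruence is then a congruence with consistent cells. It is \emph{maximal} if no other control congruence contains it (cf.\ the maximally reduced congruences of \cite{TCR23}). The next proposition adapts the arguments of \cite[Theorems~2 and~3]{CW13} to our formulation.

\begin{prop}\label{prop:irr}
For every control congruence $\rho$, the controller $\mathbf{LOC}(\rho)$ is control equivalent. It is irreducible if and only if $\rho$ is maximal.
\end{prop}

\begin{proof}
Let $s\in L$ and $b=\xi(b_0,s)$. By induction on $s$, the tracker is in the cell $C=[b]$ after $s$, since an ignored event never changes the cell. Let $\sigma\in\Sigma_{c,k}$ and $\Delta(b,\sigma)\ne\emptyset$. If $f_\sigma(b)=1$, then $\sigma\in E(C)$. If $f_\sigma(b)=0$, then $\sigma\in D(C)$, and so $\sigma\notin E(C)$. This proves (\ref{eq:ctl}). The same argument with $\mu$ proves (\ref{eq:mark}) when $b\models P_m$. Otherwise both sides of (\ref{eq:mark}) are false.

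If a control congruence $\rho'$ properly contains $\rho$, then $\mathbf{LOC}(\rho')$ and the natural map between cells show that $\mathbf{LOC}(\rho)$ is not irreducible.

Now let $\rho$ be maximal, and take $\mathbf H'$ and $\varphi$ as in Definition~\ref{def:irr}. Let $\rho'\supseteq\rho$ relate $b$ and $b'$ iff $\varphi([b])=\varphi([b'])$. For such $b,b'$, choose strings $s,s'\in L$ that reach them. Both strings lead $\mathbf H'$ to the same state $y$. If $\xi(b,\sigma)!$ and $\xi(b',\sigma)!$, then $s\sigma$ and $s'\sigma$ lie in $L$ and also lead $\mathbf H'$ to a common state. Hence $\rho'$ is a congruence. An event $\sigma\in E(b)\cap D(b')$ would force both $h'_\sigma(y)=1$ and $h'_\sigma(y)=0$. Similarly, $\mu\in E(b)\cap D(b')$ would force $y$ to be both marked and unmarked. So $\rho'$ is a control congruence. By maximality $\rho'=\rho$, and $\varphi$ is injective.
\end{proof}

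Fix a control congruence $\rho$ with $m$ cells. For a cell $x$, write $x\sigma$ for the cell to which $\sigma$ leads from $x$, if there is one. The congruences containing $\rho$ correspond to the partitions of the set of cells that respect the partial maps $x\mapsto x\sigma$. We use this correspondence freely.

A \emph{pair} is a set $p=\{x,y\}$ of two distinct cells. The universal relation is a congruence, and congruences are closed under intersection. Hence there is a least congruence $\gen p\supseteq\rho$ that identifies $x$ and $y$. Call $p$ \emph{mergeable} if the cells of $\gen p$ are consistent. Since subsets of consistent sets are consistent, this holds iff some control congruence containing $\rho$ identifies $x$ and $y$.

The \emph{weight} $w(p)\in[1,m-1]$ is $m$ minus the number of cells of $\gen p$. For a nonempty set $Z$ of pairs, we define $\gen Z$, mergeability and $w(Z)$ in the same way. Write $p\rightsquigarrow q$ if $\gen p$ identifies the two cells of $q$, or equivalently if $\gen q\subseteq\gen p$. Finally, let $\kappa(\rho)$ be the least number of cells of a control congruence containing $\rho$.

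\begin{lem}\label{lem:basic}
(a) $\rho$ is maximal iff no pair is mergeable.

(b) If $p\rightsquigarrow q$ and $q$ is not mergeable, then $p$ is not mergeable.

(c) If $\{[b],[b']\}$ is not mergeable, then the cells of $b$ and $b'$ form an unmergeable pair for every control congruence containing $\rho$.

(d) If $m\ge2\kappa(\rho)$, then a uniformly random pair is mergeable with probability at least $1/(2\kappa(\rho))$.
\end{lem}

\begin{proof}
Parts (a)--(c) follow at once from the two descriptions of mergeability. For (d), put $\kappa=\kappa(\rho)$ and take a control congruence that arranges the $m$ cells into $\kappa$ groups, of sizes $m_1,\dots,m_\kappa$. Every pair within a group is mergeable. By the Cauchy-Schwarz inequality, the proportion of such pairs is
\[
\frac{\sum_i m_i^2-m}{m(m-1)}\ \ge\ \frac{m^2/\kappa-m}{m^2}\ =\ \frac1\kappa-\frac1m\ \ge\ \frac1{2\kappa}.\qedhere
\]
\end{proof}

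\subsection{Main Result}

\begin{thm}\label{thm:main}
There is a randomized algorithm which, given the table $(\xi,E,D)$ for an agent, always returns a control congruence $\rho$ such that $\mathbf{LOC}(\rho)$ is control equivalent and irreducible. Let $K$ be the number of states of the returned controller.

(i) For every outcome of the random choices, the running time is
\[O\big(|\Sigma|\,N^2\,\alpha(N)\big).\]
A deterministic algorithm achieves the same guarantee within the same time.

(ii) With probability at least $1-1/N$, the running time is
\[O\big(|\Sigma|\,NK\,\alpha(N)\log N\big)\]
and the memory used is $O(|\Sigma|N+K^2\log^2N)$ words.
\end{thm}

The algorithm needs no advance estimate of $K$. Maximal control congruences are not unique, so $K$ may depend on the random choices, and the output may differ from that of \cite{CW13}.

\begin{proof}
Theorem~\ref{thm:alg} below, applied to the partition into singletons, computes a maximal control congruence within these bounds. The claim then follows from Proposition~\ref{prop:irr}.
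\end{proof}

\subsection{Event Sharing and Communication}

We have not assumed that the sets $\Sigma_k$ are disjoint. Replacing $\Sigma_{c,k}$ by a single controllable event gives the per-event controllers that \cite{CW13} uses for shared events. Moreover, Theorem~\ref{thm:alg} holds for arbitrary tables, so it also applies to language-based localization \cite{CW10} and to supervisor reduction \cite{SW04}.

Redundant communication can be removed by first hiding events, an idea used for supervisor reduction by Malik \cite{Mal20}.

\begin{cor}\label{cor:com}
With $O(|\Sigma|^2N\alpha(N))$ additional time, the output $\rho$ of Theorem~\ref{thm:main} can be chosen so that no control congruence $\rho'$ has $\mathrm{com}(\rho')\subsetneq\mathrm{com}(\rho)$.
\end{cor}

\begin{proof}
Start from the partition into singletons, and consider each $\sigma\in\Sigma\setminus\Sigma_k$ once. Let $Z$ be the set of pairs $\{x,x\sigma\}$ with $x\sigma\ne x$. If $Z$ is empty, accept $\sigma$. If $Z$ is mergeable, accept $\sigma$ and pass to $\gen Z$. By Lemma~\ref{lem:test} below, this costs $O(|\Sigma|N\alpha(N))$ per event, including rebuilding the quotient table. Apply Theorem~\ref{thm:alg} to the resulting congruence, and let $\rho$ be its output. No accepted event is in $\mathrm{com}(\rho)$.

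Suppose that $\mathrm{com}(\rho')\subseteq\mathrm{com}(\rho)\setminus\{\sigma\}$ for some $\sigma\in\mathrm{com}(\rho)$. Then $\rho'$ identifies the two ends of every transition labeled by $\sigma$ or by an accepted event. It therefore contains the congruence tested when $\sigma$ was considered. So $\sigma$ was accepted, a contradiction.
\end{proof}

\section{Localization Algorithm}\label{sec:alg}

Testing one pair may take time proportional to $N$, and there are about $N^2/2$ pairs. This is the source of the cubic bound, and we avoid it in two stages.

The first stage samples pairs and tests them under a common budget, which doubles until one test succeeds. The work spent on the failures is charged to the cells that the successful merge removes. By Lemma~\ref{lem:basic}(d), a small sample suffices until few cells remain.

The second stage is deterministic. Before testing a pair $p_1$, it builds a chain $p_1\rightsquigarrow\cdots\rightsquigarrow p_t$ of distinct pairs with $w(p_t)\le t$, and it tests only $p_t$. The test takes at most $t$ unions. If it fails, all $t$ pairs are ruled out for good.

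\begin{thm}\label{thm:alg}
Let $(\xi,E,D)$ be any table with $N\ge2$ states and at most $|\Sigma|+1$ labels, and let $\rho_0$ be a control congruence. The procedure \textsc{Main} below returns a maximal control congruence containing $\rho_0$. Its time and memory satisfy the bounds of Theorem~\ref{thm:main}, with $K$ the number of cells returned. The deterministic procedure \textsc{Complete}, run alone from $\rho_0$, also produces such a congruence, in time $O(|\Sigma|N^2\alpha(N))$.
\end{thm}

\subsection{Testing a Merge}

Throughout, $\rho$ is the current control congruence and $m$ is its number of cells. Each cell is \emph{named} by one of its states. We keep an array of the current names, and for each state the name of its cell. For each cell $x$ we keep its members, the sets $E(x)$ and $D(x)$, and for each $\sigma$ one state of $x\sigma$ if that cell exists. These data are built in time $O(|\Sigma|N)$, and they give $x\sigma$ in constant time.

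Both stages use temporary union-find structures whose elements represent cells. Each class carries a \emph{row} indexed by $\Sigma$. For a single element representing $x$, the entry at $\sigma$ is $x\sigma$, or is blank if $x\sigma$ is undefined.

The operation $\textsc{Unite}(a,a',Q)$ does nothing if $a$ and $a'$ are in the same class. Otherwise it unites their classes and treats each $\sigma$ as follows. If the two rows have distinct nonblank entries at $\sigma$, that pair of entries is added to the list $Q$. The new row keeps one nonblank entry at $\sigma$, if there is one. This costs $O(|\Sigma|)$ besides the union-find operations.

\begin{algorithmic}[1]
\Function{Test}{$Z,s$}
\State regard each cell as a class by itself; $Q:=Z$
\While{$Q$ is not empty}
  \State remove a pair $\{x,y\}$ from $Q$
  \If{$x$ and $y$ are in different classes}
    \If{$s$ unions have already been made} \Return \emph{false} \EndIf
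    \State \Call{Unite}{$x,y,Q$}, and form the sets $E,D$ of the new class
    \If{these sets intersect} \Return \emph{false} \EndIf
  \EndIf
\EndWhile
\State \Return \emph{true}
\EndFunction
\end{algorithmic}

\begin{lem}\label{lem:test}
For $s\ge1$, $\textsc{Test}(Z,s)$ returns \emph{true} iff $Z$ is mergeable and $w(Z)\le s$. In that case its final classes form $\gen Z$. Its running time is $O\big((|Z|+|\Sigma|\min\{s,w(Z)\})\,\alpha(N)\big)$.
\end{lem}

\begin{proof}
By induction, every class and every pair placed in $Q$ lies within a cell of $\gen Z$. Hence at most $w(Z)$ unions are ever called for, and an inconsistent class shows that $Z$ is not mergeable. So the answer is \emph{true} if $Z$ is mergeable and $w(Z)\le s$.

Conversely, suppose the answer is \emph{true}. Then each pair placed in $Q$ lies within a final class. By induction on the unions, for every class $X$ formed and every $\sigma$, all the cells $x\sigma$ with $x\in X$ lie in one final class. The final classes thus form a congruence that identifies the pairs in $Z$, and this congruence must be $\gen Z$. Its cells are consistent, and exactly $w(Z)\le s$ unions were made.

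If $u$ unions are made, then at most $|Z|+|\Sigma|u$ pairs enter $Q$, and at most $2u+2$ cells occur in pairs removed from $Q$. We create the class of a cell only when the cell first occurs in this way, and erase the classes afterwards. The time bound follows.
\end{proof}

After a successful test, \textsc{Commit} replaces $\rho$ by $\gen Z$ by repeating the $w(Z)$ unions on the permanent data. At each union the larger cell keeps its name, and the states of the smaller cell are renamed. A state is renamed at most $\log_2N$ times, so renaming costs $O(N\log N)$ over the whole run. We account for this cost separately. The rest of \textsc{Commit} costs $O(|\Sigma|w(Z))$. A state that ceases to be a name never becomes one again.

\subsection{Deterministic Stage}

This stage keeps a table of \emph{rejected} pairs of names, initially empty. The procedure \textsc{Descend} builds a chain $p_1,\dots,p_t$. Its index set is divided into intervals called \emph{blocks}, and the block containing $t$ is the \emph{top} block. All pairs in a block will generate the same congruence. Each block has a list of \emph{requests}, which are pairs that this congruence is known to identify.

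Since $\xi$ is partial, it is not enough to request $\{x\sigma,y\sigma\}$ for each pair $\{x,y\}$ of the block. For instance, suppose a block contains $\{x,y\}$ and $\{y,z\}$, and $\sigma$ is defined at $x$ and $z$ but not at $y$. Then $\{x\sigma,z\sigma\}$ must be requested as well. Each block therefore needs its own transitive closure, although one cell may occur in many blocks.

For this purpose we create a \emph{token} $(i,z)$ for each $z\in p_i$, and apply \textsc{Unite} to tokens. Consecutive tokens of the same cell are connected by a \emph{link}, which is executed only when both have come to lie in one block. Below, $Q_{\rm top}$ is the request list of the current top block.

\begin{algorithmic}[1]
\Procedure{Complete}{}
\For{each pair $\{x,y\}$ of names present at the start}
  \While{$x,y$ are both names and $\{x,y\}$ is not rejected}
    \State \Call{Descend}{$\{x,y\}$}
  \EndWhile
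\EndFor
\EndProcedure
\Statex
\Procedure{Descend}{$p$}
\State $t:=0$; \Call{Append}{$p$}
\While{$t<m$ and $Q_{\rm top}$ is not empty}
  \State remove a request $q$ from $Q_{\rm top}$
  \If{$q$ is rejected} reject $p_1,\dots,p_t$; \Return
  \ElsIf{$q\notin\{p_1,\dots,p_t\}$} \Call{Append}{$q$}
  \ElsIf{$q=p_i$ with $i$ outside the top block} \Call{Fuse}{$i$}
  \EndIf
\EndWhile
\If{\Call{Test}{$\{p_t\},m$}} \textsc{Commit}
\Else\ reject $p_1,\dots,p_t$
\EndIf
\EndProcedure
\Statex
\Procedure{Append}{$\{x,y\}$}
\State $t:=t+1$; $p_t:=\{x,y\}$; open a block $\{t\}$ with no requests or links
\For{$z\in\{x,y\}$}
  \State create the token $(t,z)$ as a class by itself, with the row of $z$
  \If{$z$ occurs in $p_1,\dots,p_{t-1}$, most recently in $p_i$}
    \State store the link $\{(i,z),(t,z)\}$ in the block containing $i$
  \EndIf
\EndFor
\State \Call{Unite}{$(t,x),(t,y),Q_{\rm top}$}
\EndProcedure
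\Statex
\Procedure{Fuse}{$i$}
\State combine the block of $i$ and all later blocks, concatenating their lists
\For{each link $\{a,a'\}$ stored in the new top block}
  \State delete the link and execute it by calling \Call{Unite}{$a,a',Q_{\rm top}$}
\EndFor
\EndProcedure
\end{algorithmic}

\begin{lem}\label{lem:inv}
The following hold whenever the loop condition of \textsc{Descend} is evaluated.

(a) $p_1\rightsquigarrow\cdots\rightsquigarrow p_t$, and all pairs of a block $\beta$ generate the same congruence $\theta_\beta$.

(b) Each class of tokens lies in a single block $\beta$, and $\theta_\beta$ identifies the cells represented in the class. Also, $\theta_\beta$ identifies the two cells of each request of $\beta$.

(c) A link $\{(i,z),(j,z)\}$ with $i<j$ has been executed if $i$ and $j$ are in the same block. Otherwise it is stored in the block of $i$.
\end{lem}

\begin{proof}
A nonblank entry at $\sigma$ in the row of a class is always $z\sigma$ for some cell $z$ represented in the class. Hence, if a congruence identifies all cells represented in two classes, it also identifies the requests issued when those classes are united. In particular, the assertions hold after the first \textsc{Append}.

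Consider an iteration that removes a request $q$. By (a) and (b), $p_t\rightsquigarrow q$. If $q$ is appended, it extends the chain and forms a block with congruence $\gen q$. The new block satisfies (b) by the first paragraph, and the new links are stored as (c) requires.

Suppose instead that $q=p_i$ and $\textsc{Fuse}(i)$ is called. Let $i'$ be the first index in the block of $i$. Then
\[
\gen{p_i}=\gen{p_{i'}}\supseteq\gen{p_{i'+1}}\supseteq\cdots\supseteq\gen{p_t}\supseteq\gen{p_i}.
\]
So these congruences are all equal, and (a) is preserved. The new top block is $[i',t]$. A link has both ends in this block iff its earlier end is in it. The links now executed are therefore exactly the unexecuted links within $[i',t]$, which gives (c). Each of them joins two classes of this block in which a common cell is represented. By the first paragraph, (b) is preserved at each such step.
\end{proof}

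\begin{lem}\label{lem:weight}
When \textsc{Descend} calls \textsc{Test}, we have $w(p_t)\le t$.
\end{lem}

\begin{proof}
This is clear if $t=m$. Otherwise the top block $\beta$ has no requests left. Let $\sim$ be the equivalence relation on cells generated by the pairs $p_i$ with $i\in\beta$. It identifies the cells of $p_t$ and has at least $m-t$ classes. It suffices to show that $\sim$ is a congruence, for then it contains $\gen{p_t}$.

Consider a request $q$ issued at any time by a union of tokens whose indices are in $\beta$. It was stored in the block then containing those tokens. Blocks only grow, so it was later removed from some block $\beta'\subseteq\beta$ that was on top at that moment. The procedure did not return then. Thus $q$ was already in $\beta'$, or was appended just after $\beta'$, or lay in a block that was then fused with $\beta'$. Since $\beta$ is a block that contains $\beta'$ and ends at $t$, in each case $q=p_i$ for some $i\in\beta$. Hence $\sim$ identifies every such request.

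By induction on the unions, we obtain the following for every class of tokens in $\beta$ and every $\sigma$: as $z$ ranges over the cells represented in the class, all the defined cells $z\sigma$ are $\sim$-equivalent to the entry of its row at $\sigma$.

Now let $z\sim z'$ with $z\ne z'$. The two cells are connected by a path of pairs $p_i$ with $i\in\beta$. The two tokens of each pair were united by \textsc{Append}. All tokens in $\beta$ of any one cell are in the same class, by Lemma~\ref{lem:inv}(c) and because $\beta$ is an interval. So $z$ and $z'$ are represented in a common class. Therefore $z\sigma\sim z'\sigma$ whenever both are defined.
\end{proof}

\begin{prop}\label{prop:complete}
Started from a control congruence with $m_0$ cells, \textsc{Complete} produces a maximal control congruence containing it. It takes time $O(|\Sigma|m_0^2\alpha(N))$, apart from renaming, and uses $O(|\Sigma|m_0+m_0^2)$ additional words of memory.
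\end{prop}

\begin{proof}
We first check that rejected pairs are always unmergeable. Assume this is so before a call of \textsc{Descend}. If the call rejects its chain, then either $p_t\rightsquigarrow q$ for a rejected pair $q$, or $\textsc{Test}(\{p_t\},m)$ failed. In both cases $p_t$ is unmergeable. By Lemmas~\ref{lem:inv}(a) and~\ref{lem:basic}(b), so is every $p_i$. By Lemma~\ref{lem:basic}(c), later merges preserve this.

Next consider a call whose chain has final length $t\le m$. It creates $2t$ tokens and at most $2t$ links. It makes fewer than $2t$ unions of token classes, and so issues fewer than $2t|\Sigma|$ requests. It makes fewer than $t$ unions of blocks. Each iteration of its loop removes one request. Positions in the chain are looked up in a table indexed by pairs, and most recent occurrences in an array indexed by names. Both are cleared in time $O(t)$ on exit. The block containing an index is found with a second union-find structure. By Lemmas~\ref{lem:test} and~\ref{lem:weight}, \textsc{Test} and \textsc{Commit} cost $O(|\Sigma|t\,\alpha(N))$. Hence so does the whole call.

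Each call either commits a merge or rejects $t$ distinct pairs that were not rejected before. There are fewer than $m_0$ calls of the first kind, each with $t\le m_0$. The chain lengths in calls of the second kind sum to at most $\binom{m_0}2$. This proves termination and the time bound. The memory bound is immediate from the structures used.

Finally, any two names that survive to the end were names throughout, so \textsc{Complete} left their pair only after it had been rejected. By Lemma~\ref{lem:basic}(a), the result is maximal.
\end{proof}

\subsection{Randomized Stage}

\begin{algorithmic}[1]
\Procedure{Main}{$\rho_0$}
\State $\rho:=\rho_0$; $r:=1$
\While{$r<m$}
  \If{\Call{Round}{$r$} $=$ \emph{false}} $r:=2r$ \EndIf
\EndWhile
\State \textsc{Complete}; \Return $\rho$
\EndProcedure
\Statex
\Function{Round}{$r$}
\State draw pairs $q_1,\dots,q_r$ independently and uniformly at random
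\For{$s=1,2,4,\dots,2^{\lceil\log_2m\rceil}$}
  \For{$j=1,\dots,r$}
    \If{\Call{Test}{$\{q_j\},s$}} \textsc{Commit}; \Return \emph{true} \EndIf
  \EndFor
\EndFor
\State \Return \emph{false}
\EndFunction
\end{algorithmic}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
A successful round decreases $m$, and a failed round doubles $r$. So there are at most $N-1+\lceil\log_2N\rceil\le2N$ rounds. By Lemma~\ref{lem:test}, $\rho$ remains a control congruence. Proposition~\ref{prop:complete} then gives the correctness of \textsc{Main}, as well as the assertion about \textsc{Complete} alone.

Let $R$ be the final value of $r$. Suppose a round succeeds at budget $s$ with a pair of weight $w$. Then $w>s/2$, because either $s=1$ or the same pair failed at budget $s/2$. By Lemma~\ref{lem:test}, the round costs
\[
O\big(r|\Sigma|\alpha(N)(1+2+4+\dots+s)\big)=O\big(R|\Sigma|\alpha(N)\,w\big).
\]
The weights of all committed pairs sum to less than $N$. A failed round costs $O(r|\Sigma|N\alpha(N))$, and the values of $r$ in failed rounds sum to less than $R$. The stage \textsc{Complete} starts with at most $\min\{N,R\}$ cells. Adding initialization and renaming, we obtain
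\begin{equation}\label{eq:cost}
\text{time }\ O\big(|\Sigma|NR\,\alpha(N)+N\log N\big),\qquad
\text{memory }\ O\big(|\Sigma|N+R^2\big).
\end{equation}
Since $r$ is doubled only when $r<m\le N$, we always have $R<2N$. This proves the worst-case bound.

For the probabilistic bound, let $\kappa=\kappa(\rho)$ at the start of a round. Call the round \emph{bad} if it fails although $m\ge2\kappa$ and $r\ge6\kappa\ln N$. These two inequalities are determined before the sample is drawn. The last budget is at least $m$, so a round fails only if none of its pairs is mergeable. By Lemma~\ref{lem:basic}(d), given any previous history, a round is bad with probability at most
\[
\Big(1-\frac1{2\kappa}\Big)^{6\kappa\ln N}\le N^{-3}.
\]
Hence some round is bad with probability at most $2N\cdot N^{-3}\le1/N$.

Suppose no round is bad. The output contains every intermediate congruence, so $\kappa\le K$ in every round. Each failed round has $r<m<2\kappa$ or $r<6\kappa\ln N$. In either case $r<6K\ln N$, because $N\ge2$. Thus $R\le12K\ln N$, and (\ref{eq:cost}) gives the stated bounds.
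\end{proof}

\begin{exmp}
Let $N$ be an odd prime, and let an uncontrollable event $\tau$ lead from $b_i$ to $b_{i+1}$, with indices modulo $N$. Let a controllable event be selflooped at $b_0$, disabled at $b_{N-1}$, and impossible elsewhere. A congruence that identifies two states identifies all states, so no pair is mergeable.

For $1\le i<j\le N-1$, the algorithm of \cite{CW13} follows $\tau$ from $\{b_i,b_j\}$ until it meets $b_0$. This takes $N-j$ calls of its merging routine, so it makes $\Theta(N^3)$ calls in all. By contrast, $\textsc{Descend}(\{b_i,b_j\})$ appends the $N$ distinct rotations of the pair, performs one test, and rejects all $N$ of them. Thus \textsc{Complete} finishes after $(N-1)/2$ calls, each of nearly linear cost.
\end{exmp}

\section{Lower Bound}\label{sec:lb}

The Orthogonal Vectors problem asks, given $u_1,\dots,u_\nu,v_1,\dots,v_\nu\in\{0,1\}^d$, whether $u_i\cdot v_j=0$ over the integers for some $i,j$. SETH, which we take in its form for bounded-error randomized algorithms, asserts that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$. By \cite{Wil05} and the sparsification lemma of \cite{IPZ01}, SETH has the following consequence. For every $\varepsilon>0$ there is a constant $c$ such that Orthogonal Vectors with $d=\lceil c\log\nu\rceil$ cannot be solved in time $O(\nu^{2-\varepsilon})$.

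\begin{thm}\label{thm:lb}
Assume SETH, and let $\varepsilon>0$. No deterministic or bounded-error randomized algorithm computes a maximal control congruence from the table in time $O(N^{2-\varepsilon})$. The same holds for deciding whether there is a control cover with fewer than $N$ cells. Both statements remain true for one agent with one controllable and one uncontrollable event.
\end{thm}

\begin{proof}
Take an instance of Orthogonal Vectors with $\nu\ge2$. We form words over $\{+,-,*\}$. Let $h=\lceil\log_2\nu\rceil$, and choose distinct words $\mathrm{id}(1),\dots,\mathrm{id}(\nu)\in\{+,-\}^h$. Obtain $\bar u_i$ from $u_i$ by replacing $1$ by $+$ and $0$ by $*$. Obtain $\bar v_j$ from $v_j$ by replacing $1$ by $-$ and $0$ by $*$. Define $2\nu$ words of length $\lambda=d+2h+2$ by concatenation:
\[
U_i=\big(\bar u_i,\ \mathrm{id}(i),\ {*}^h,\ +,\ *\big),\qquad
V_j=\big(\bar v_j,\ {*}^h,\ \mathrm{id}(j),\ *,\ +\big).
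\]
The $+$ among the last two letters is the \emph{connector} of the word. For each such word $a_1\cdots a_\lambda$, create a \emph{ring} of $\ell=2\lambda+3$ marked states, whose positions $0,\dots,\ell-1$ carry the letters
\[
(+,\ +,\ -,\ a_1,\ -,\ a_2,\ -,\ \dots,\ a_\lambda,\ -).
\]

The uncontrollable event $\tau$ advances one position around each ring. The controllable event $\gamma$ is undefined at a state with letter $*$. At a state with letter $-$, it leads to an additional state $\bot$, which is the only illegal state. At a state with letter $+$ it is a selfloop, except at the connector. There it leads to position $0$ of the next ring in the cyclic order $U_1,\dots,U_\nu,V_1,\dots,V_\nu$. The initial state is position $0$ of $U_1$. We regard this automaton as an STS with a single component.

The optimal nonblocking supervisor removes only $\bot$, so $N=2\nu\ell=O(\nu(d+\log\nu))$. Its table can be written down in time $O(N)$. A set of states is consistent iff it does not carry both $+$ and $-$.

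Suppose two distinct states share a cell of a control cover. By Definition~\ref{def:cover}, so do their successors under every power of $\tau$. Hence these successors never carry opposite signs. If the two states have different positions, advance until the first is at position $0$ and the second is at some position $s\ne0$. Positions $0$ and $1$ carry $+$, whereas one of the positions $s$ and $s+1$ (modulo $\ell$) carries $-$. This is impossible, so the states occupy the same position in different rings. Two $U$-rings have opposite signs somewhere in their identifiers, and so do two $V$-rings. The rings are therefore some $U_i$ and $V_j$. Since $\bar u_i$ and $\bar v_j$ nowhere have opposite signs, $u_i\cdot v_j=0$.

Conversely, suppose $u_i\cdot v_j=0$. Identify the rings $U_i$ and $V_j$ position by position, and leave all other states as singletons. These cells are consistent and are respected by $\tau$. The event $\gamma$ is enabled at both states of a cell only at positions $0$ and $1$, where it is a selfloop. So we have a control congruence with $N-\ell$ cells.

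Thus an orthogonal pair exists iff some control cover has fewer than $N$ cells, and also iff every maximal control congruence has fewer than $N$ cells. For $d=\lceil c\log\nu\rceil$ we have $N=O(\nu\log\nu)$. An $O(N^{2-\varepsilon})$ algorithm for either task, where we may assume $\varepsilon<1$, would solve Orthogonal Vectors in time $O(\nu^{2-\varepsilon/2})$ for every $c$. This contradicts SETH.
\end{proof}

Since $K\le N$, SETH also excludes every bound $O(N^aK^b)$ with $a,b\ge0$ and $a+b<2$. Neither exponent in the product $NK$ of Theorem~\ref{thm:main} can therefore be lowered on its own. The instances above have $K\ge N/2$, so they do not exclude a bound of order $N+K^2$.

\section{Conclusions}\label{sec:concl}

For a fixed event set, we have lowered the cost of the localization in \cite{CW13} from $O(N^3)$ steps to $O(N^2\alpha(N))$ deterministically, and to $O(NK\alpha(N)\log N)$ with high probability, where $K$ is the size of the output. The resulting controllers are control equivalent and irreducible. Under SETH, the worst-case exponent is optimal for computing maximal control congruences. The algorithms work on the explicit table of the supervisor, and they do not in general find a controller of minimum size. It remains open whether the $NK$ bound can be achieved deterministically, and whether time close to $N+K^2$ is possible.

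\begin{thebibliography}{99}

\bibitem{CW10} K. Cai and W. M. Wonham, ``Supervisor localization: a top-down approach to distributed control of discrete-event systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~3, pp.~605--618, 2010.

\bibitem{RW87} P. J. Ramadge and W. M. Wonham, ``Supervisory control of a class of discrete event processes,'' \emph{SIAM J. Control Optim.}, vol.~25, no.~1, pp.~206--230, 1987.

\bibitem{VW86} A. F. Vaz and W. M. Wonham, ``On supervisor reduction in discrete-event systems,'' \emph{Int. J. Control}, vol.~44, no.~2, pp.~475--491, 1986.

\bibitem{SW04} R. Su and W. M. Wonham, ``Supervisor reduction for discrete-event systems,'' \emph{Discrete Event Dyn. Syst.}, vol.~14, no.~1, pp.~31--53, 2004.

\bibitem{CW13} K. Cai and W. M. Wonham, ``Supervisor localization of discrete-event systems based on state tree structures,'' arXiv:1306.5441, 2013.

\bibitem{MW05} C. Ma and W. M. Wonham, \emph{Nonblocking Supervisory Control of State Tree Structures}. Springer, 2005.

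\bibitem{ZCGWW13} R. Zhang, K. Cai, Y. Gan, Z. Wang, and W. M. Wonham, ``Supervision localization of timed discrete-event systems,'' \emph{Automatica}, vol.~49, 2013; arXiv:1305.1439.

\bibitem{ZCW15} R. Zhang, K. Cai, and W. M. Wonham, ``Supervisor localization of discrete-event systems under partial observation,'' \emph{Automatica}, vol.~81, 2017; arXiv:1509.05498.

\bibitem{TCR23} S. Thuijsman, K. Cai, and M. Reniers, ``Transformational supervisor localization,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.

\bibitem{DDK85} J. Demel, M. Demlov\'a, and V. Koubek, ``Fast algorithms constructing minimal subalgebras, congruences, and ideals in a finite algebra,'' \emph{Theoret. Comput. Sci.}, vol.~36, pp.~203--216, 1985.

\bibitem{LPP98} K. J. Lang, B. A. Pearlmutter, and R. A. Price, ``Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm,'' in \emph{Proc. Int. Colloq. Grammatical Inference}, 1998, pp.~1--12.

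\bibitem{HK71} J. E. Hopcroft and R. M. Karp, ``A linear algorithm for testing equivalence of finite automata,'' Cornell University, Tech. Rep. 71-114, 1971.

\bibitem{Gab00} H. N. Gabow, ``Path-based depth-first search for strong and biconnected components,'' \emph{Inform. Process. Lett.}, vol.~74, pp.~107--114, 2000.

\bibitem{All14} X. Allamigeon, ``On the complexity of strongly connected components in directed hypergraphs,'' \emph{Algorithmica}, vol.~69, 2014; arXiv:1112.1444.

\bibitem{ES81} S. Even and Y. Shiloach, ``An on-line edge-deletion problem,'' \emph{J. ACM}, vol.~28, no.~1, pp.~1--4, 1981.

\bibitem{Tar75} R. E. Tarjan, ``Efficiency of a good but not linear set union algorithm,'' \emph{J. ACM}, vol.~22, no.~2, pp.~215--225, 1975.

\bibitem{Mal20} R. Malik, ``Supervisor reduction by hiding events,'' in \emph{Proc. 15th IFAC Workshop on Discrete Event Systems}, 2020.

\bibitem{Wil05} R. Williams, ``A new algorithm for optimal 2-constraint satisfaction and its implications,'' \emph{Theoret. Comput. Sci.}, vol.~348, pp.~357--365, 2005.

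\bibitem{IPZ01} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, no.~4, pp.~512--530, 2001.

\end{thebibliography}

\end{document}
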